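# Linear Matroid Intersection Without a Common Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic algorithms for linear matroid intersection condense an instance with $n$ elements and rank $r$ into one $r\times r$ matrix, provided that both matroids are represented over the same field. We show that this proviso is necessary for such a condensation. Fix two fields of different characteristic, for example those of a binary and a ternary matroid. Any randomized algorithm that decides whether a common base exists, in $p=o(\sqrt{\log r/\log\log r})$ passes over adversarially ordered elements, needs space superpolynomial in $r$. Over a common finite field, one pass and $\tilde O(r^2)$ bits suffice. Assuming the Orthogonal Vectors Conjecture, we also show that polynomial preprocessing does not allow instances perturbed in a sufficiently large constant number of elements to be solved in time $n^{1-\epsilon}\mathrm{poly}(r)$. For two finite prime fields, we determine the one-pass space in terms of matching vector families, up to a polynomial change of $r$.

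## 1 Introduction

In the linear matroid intersection problem we are given two $r\times n$ matrices, and we seek $r$ column indices that give a basis in each. Nothing in this definition relates the fields of the two matrices. Combinatorial algorithms do not relate them either. Those of Cunningham [5] and of Gabow and Xu [7], and Hamada's recent improvement [9], do their linear algebra in each matrix separately.

The randomized algebraic algorithms are different. Harvey's algorithms for the unweighted [11] and weighted [10] problems multiply one matrix by the other, so they need a common field. Two fields of equal characteristic have a common extension, so the restriction matters only when the characteristics differ. It is recorded as a technical assumption in the first footnote of [10], and later algebraic algorithms retain it (see [9]).

We ask whether the assumption belongs to the particular formula or to the problem. Could some other construction do for a binary and a ternary matroid what the matrix product does for two binary matroids?

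**1.1 Harvey's Approach** Let $a_e$ and $b_e$ be the two columns of element $e$, and let $t_e$ be an indeterminate. In its unweighted form, the central object of [10] is the matrix
$$N=\sum_e t_e\,a_eb_e^{\mathsf T},$$
which is non-singular exactly when a common base exists. Three properties make it useful.

(H1): It has only $r$ rows, however large $n$ may be.

(H2): It is accumulated in a single pass over the elements.

(H3): Once it is known, *perturbed instances*, which differ slightly from the given one, can be solved without returning to the other elements.

The weighted algorithm obtains its dual solution from a family of perturbed instances, so it depends on (H3).

**1.2 Our Results** We show that all three properties fail when the characteristics differ, the third conditionally. Weights are not needed.

Throughout, $\mathbb F_1$ and $\mathbb F_2$ are fixed fields of characteristics $p_1\ne p_2$, one of which may be zero. Constants may depend on $\gamma=\max(p_1,p_2)$. The *dimension* $r$ of an instance is its number of rows, and the instance is *feasible* if it has a common independent set of size $r$.

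Our main theorem concerns (H2). It places no restriction on what an algorithm stores.

**Theorem 1.** *Consider randomized algorithms that decide feasibility with error at most $1/3$, making $p$ passes over the elements in an adversarial order.*

*(a) If $r$ is sufficiently large and $p\le\sqrt{\log r}$, then instances of dimension $r$ require*
$$r^{\Omega\left(\log r/(p^2\log\log r)\right)}$$
*bits of space.*

*(b) If $p=o(\sqrt{\log n/\log\log n})$, then there is a bound $R=n^{o(1)}$ such that instances with at most $n$ elements and dimension at most $R$ require $n^{1-o(1)}$ bits of space.*

Part (b) matches the cost of storing the whole input, up to a factor $n^{o(1)}$.

For (H3), define a *$k$-perturbation* of an instance to be the result of replacing at most $k$ of its elements.

**Theorem 2.** *Assume the Orthogonal Vectors Conjecture. For all $C\ge1$ and $\epsilon>0$ there is a constant $k$ with the following property. No randomized data structure can preprocess an instance in time $O((nr)^C)$ and then decide the feasibility of any given $k$-perturbation in time $O(n^{1-\epsilon}r^C)$. Likewise, no dynamic algorithm with this preprocessing time can maintain feasibility under insertions and deletions in amortized time $O(n^{1-\epsilon}r^C)$.*

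The dependence on $n$ is that of solving each instance from scratch [5]. The next theorem disposes of (H1), for matrices over any field.

**Theorem 3.** *Suppose that each pair $e\in\mathbb F_1^r\times\mathbb F_2^r$ is assigned a $D\times D$ matrix $N_e$ over a field $\mathbb K$. Suppose that the feasibility of every instance $I$ of dimension $r$ is determined by the linear span of $\{N_e:e\in I\}$. Then $D\ge r^{\Omega(\log r/\log\log r)}$.*

This covers every criterion based on the rank of a symbolic matrix $N_0+\sum_{e\in I}t_eN_e$ with $N_0$ fixed.

Finally, we identify the quantity that governs the one-pass space. For primes $p_1,p_2$, let $\mathrm{MV}(k)$ be the largest $m$ for which there are vectors $u_1,\dots,u_m,w_1,\dots,w_m\in\mathbb Z_{p_1p_2}^k$ with $\langle u_i,w_j\rangle=0$ iff $i=j$. Such vectors form a *matching vector family*.

**Theorem 4.** *Let $\mathbb F_1,\mathbb F_2$ be finite prime fields and let $r\ge3$. The one-pass randomized space complexity of feasibility in dimension $r$ is at most $O(r\cdot\mathrm{MV}(r+1))$ and at least $\Omega(\mathrm{MV}(k))$, where $k=\lfloor((r-1)/2)^{1/(\gamma-1)}\rfloor$.*

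Thus quasi-polynomial space suffices for one pass iff $\mathrm{MV}$ is quasi-polynomially bounded. The growth of $\mathrm{MV}$ is a well-known problem in the theory of locally decodable codes [3, 8].

**1.3 Earlier Work** For explicitly represented matroids, the streaming lower bounds known to us come from bipartite matching. Chen et al. [4] prove a bound of $r^{2-o(1)}$ bits for $o(\sqrt{\log r})$ passes. No pair over a common finite field can require more than $\tilde O(r^2)$ bits. Over a common field there is even a representative subset of $r^2$ elements [18].

For arbitrary matroids, Huang and Ward [14] keep $2^{O(r)}$ elements in one pass. Huang, Kakimura, Kobayashi and Terao [13] obtain polynomial space when one matroid is arbitrary and the other is a simple partition, graphic, cographic or transversal matroid. Theorem 1 shows that binary matroids cannot be added to this list, even with any constant number of passes.

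Our algebraic ingredient, in Section 4, is classical. It is the construction of Frankl and Wilson [6] and of Barrington, Beigel and Rudich [2]. Alon [1] and Lubetzky and Stav [16] used it to play two fields against each other. Williams and Yu [22] studied orthogonal vectors modulo composites, relating the problem to matching vector families and to the hardness of satisfiability. Theorems 2 and 4 carry that phenomenon to matroid intersection. The use of blocks to obtain perturbations of constant size follows lower bounds for sensitivity problems [12].

The multi-pass bound needs a further idea. The classical construction gives one table lookup, and a second pass defeats one lookup. We must make the answer to a lookup determine the address of the next, inside a single instance with only two matroids. We do this by substituting whole instances for individual elements, in the spirit of Valiant's translation of formulas into determinants [20].

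Our results do not separate the two settings in static running time. Also, some bound on the number of passes is necessary. In one pass an algorithm can store, for each ordered pair among the source, the sink and the current solution's elements, one element joining that pair in the exchange graph. This preserves an augmenting path, so $r$ passes and $O(r^2)$ stored elements always suffice. The exact number of passes needed for polynomial space remains open.

## 2 Preliminaries

Logarithms are binary, and $[\ell]=\{1,\dots,\ell\}$. For a statement $\mathcal P$, we write $[\mathcal P]$ for its truth value in $\{0,1\}$.

**2.1 Instances** An *instance* of dimension $r$ consists of $r$-dimensional spaces $V_1$ over $\mathbb F_1$ and $V_2$ over $\mathbb F_2$, together with a finite multiset $I$ of *elements* $(a,b)\in V_1\times V_2$. A *common base* is a set of $r$ elements whose first components form a basis of $V_1$ and whose second components form a basis of $V_2$.

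We use the same names for corresponding basis vectors of the two spaces. An integer combination of them is read in whichever field is appropriate. To *pad* an instance, we add a basis vector $u$ to both spaces and add the element $(u,u)$. This raises the dimension by one and does not affect feasibility.

**2.2 A Common Characteristic** The following standard fact is our point of comparison.

**Fact 5.** *For two fixed finite fields of equal characteristic, feasibility can be decided with error at most $1/3$ in one pass with $O(r^2\log r)$ bits. After $O(nr^2)$ field operations of preprocessing, any $k$-perturbation can be decided with the same error in $O(kr^2+r^3)$ operations.*

Proof. By the Cauchy–Binet formula, the monomials of $\det N$ correspond to the common bases. Choose each $t_e$ at random from a common extension field of size at least $3r$ and at most $O(r)$. A non-zero determinant remains non-zero with probability at least $2/3$. Replacing an element changes two terms of the sum defining $N$. □

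**2.3 Hard Problems** In *$\kappa$-step pointer chasing*, Alice holds $g_A:[m]\to[m]$ and Bob holds $g_B:[m]\to[m]$. Put $g_j=g_A$ for odd $j$ and $g_j=g_B$ for even $j$. Let $y_0=1$ and $y_j=g_j(y_{j-1})$. The players must find the parity of $y_\kappa$. The following bound sharpens those of Nisan and Wigderson [19] and Yehudayoff [23].

**Fact 6** (Mao, Yang and Zhang [17, Corollary 1.3]). *A randomized protocol for $\kappa$-step pointer chasing with $\kappa-1$ rounds, Alice speaking first, and error at most $1/3$ communicates $\Omega(m/\kappa+\kappa)$ bits.*

We also use the *index* bound [15]. If Alice holds $m$ bits and sends one message, from which Bob can recover any one specified bit with probability $2/3$, then the message has $\Omega(m)$ bits.

The *Orthogonal Vectors Conjecture* states that for every $\eta>0$ there is a $c$ for which the following problem has no randomized $O(m^{2-\eta})$-time algorithm. Given two families $\mathcal A,\mathcal B$ of $m$ subsets of $[\lceil c\log m\rceil]$, decide whether some $A\in\mathcal A$ and $B\in\mathcal B$ are disjoint. The conjecture follows from the randomized Strong Exponential Time Hypothesis [21].

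## 3 Proof Overview

Theorem 1 is proved in three steps. Each relies on the next, so we begin with the last.

**Step A:** Encode pointer chasing as one instance, by nesting table lookups. Each level multiplies the dimension by roughly the dimension of one lookup. (Section 6)

**Step B:** Encode a table lookup as an instance. The table is a set of elements, and the address is a pair of hyperplanes. (Section 5)

**Step C:** Find superpolynomially many elements, each of which is the only one to avoid both hyperplanes of some pair. (Section 4)

Only Step C uses the difference in characteristic. Theorems 2, 3 and 4 do not need Step A.

## 4 Step C: A Containment Test from Two Characteristics

Two polynomials over different fields can jointly recognize zero among $0,\dots,s$ with degree only $O(\sqrt s)$.

**Lemma 7** (cf. [2, 6]). *For every $s\ge1$ there are integer-valued polynomials $f_1,f_2\in\mathbb Q[z]$ of degree at most $\gamma\sqrt s$ with the following property. An integer $z$ with $0\le z\le s$ satisfies both $f_1(z)\neq0$ in $\mathbb F_1$ and $f_2(z)\ne0$ in $\mathbb F_2$ iff $z=0$.*

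The proof is in Appendix A. We now turn these polynomials into vectors.

Fix $\ell\ge s$ and put $t=\lfloor\gamma\sqrt s\rfloor$. Let $\mathcal T$ be the family of subsets of $[\ell]$ of size at most $t$, and let
$$d=|\mathcal T|\le(\ell+1)^t.$$
Let $U_i$ be the space over $\mathbb F_i$ with basis $\{v_T:T\in\mathcal T\}$. Since $f_i(s-z)$ is integer-valued, there are integers $c_{i,j}$ such that
$$f_i(s-z)=\sum_{j=0}^tc_{i,j}\binom zj.$$
For $x,y\subseteq[\ell]$, define vectors $a_x\in U_1$ and $b_x\in U_2$, and a functional $\phi_y$ on each space, by
$$a_x=\sum_{T\in\mathcal T,\ T\subseteq x}c_{1,|T|}\,v_T,\qquad b_x=\sum_{T\in\mathcal T,\ T\subseteq x}c_{2,|T|}\,v_T,\qquad \phi_y(v_T)=[T\subseteq y].$$

**Lemma 8.** *Let $|y|=s$. Then $\phi_y(a_x)$ and $\phi_y(b_x)$ are both non-zero iff $y\subseteq x$.*

Proof. We have
$$\phi_y(a_x)=\sum_jc_{1,j}\binom{|x\cap y|}{j}=f_1(|y\setminus x|),$$
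and similarly $\phi_y(b_x)=f_2(|y\setminus x|)$. Apply Lemma 7. □

Except in Section 5.2, we take $s\ge2$ and $\ell=s^2$. We let $\mathcal Y$ be the family of $s$-subsets of $[\ell]$, on which containment is equality. Writing $m=|\mathcal Y|$, we have
$$m=\binom{s^2}{s}\ge s^s\qquad\text{and}\qquad\log(4d)\le C_0\sqrt s\,\log s\tag{1}$$
for a constant $C_0\ge1$.

## 5 Step B: Table Lookup from the Containment Test

How can an instance be made to evaluate a functional? We force every common base to contain a basis of its kernel.

Let $U_1,U_2$ be any $d$-dimensional spaces, and let $E$ be a set of elements of $U_1\times U_2$. Let $H_i\subset U_i$ be a hyperplane with basis $h^i_1,\dots,h^i_{d-1}$. Adjoin new basis vectors $u_1,\dots,u_{d-1}$ to both spaces. Add to $E$ the $2d-2$ elements
$$(h^1_j,u_j)\quad\text{and}\quad(u_j,h^2_j),\qquad 1\le j\le d-1,$$
which we call *pins*. The resulting instance has dimension $2d-1$.

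**Lemma 9.** *Its common bases are exactly the sets consisting of all the pins and one element $(a,b)\in E$ with $a\notin H_1$ and $b\notin H_2$.*

Proof. Each pin is the only element that is non-zero in a certain new coordinate of one of the two spaces. Hence every common base contains all the pins, and exactly one further element. In the $i$th space, the pins give a basis of $H_i\oplus\langle u_1,\dots,u_{d-1}\rangle$. A vector of $U_i$ completes this to a basis iff it lies outside $H_i$. □

For a family $X$ of subsets of $[\ell]$ and a set $y\subseteq[\ell]$, define the *lookup instance* $L(X,y)$ by applying this construction to $E=\{(a_x,b_x):x\in X\}$ and $H_i=\ker\phi_y$. We index its pins by the non-empty sets $T\in\mathcal T$ and take them to be
$$(v_T-\theta v_\emptyset,\ u_T)\quad\text{and}\quad(u_T,\ v_T-\theta v_\emptyset),\tag{2}$$
where $\theta=[T\subseteq y]$. Lemmas 8 and 9 give
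$$\text{for }|y|=s,\qquad L(X,y)\text{ is feasible}\iff y\subseteq x\text{ for some }x\in X.\tag{3}$$
The table elements depend only on $X$, and the pins depend only on $y$.

**5.1 Proof of Theorem 3** Let $s=\lfloor(\log r/(2C_0\log\log r))^2\rfloor$. For large $r$, (1) gives $4d\le r$ and $m\ge r^{\Omega(\log r/\log\log r)}$. Pad all lookup instances to dimension $r$ in the same way.

Let $N_y$ be the matrix assigned to the table element of $y\in\mathcal Y$. Suppose that some $N_y$ is a linear combination of the others. Then $L(\mathcal Y,y)$ and $L(\mathcal Y\setminus\{y\},y)$ give the same span. By (3) the first is feasible and the second is not, a contradiction. So these $m$ matrices are linearly independent, and $D^2\ge m$. □

**5.2 Proof of Theorem 2** Assume without loss of generality that $\epsilon\le1$, and put $\eta=\epsilon/(8C)$. Let $c$ be the constant that the conjecture provides for $\eta$. Choose a constant $s$ with $C\gamma c/\sqrt s\le\eta$, and let $k=2^{s+1}$. Suppose that the data structure exists for this $k$.

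Given families $\mathcal A,\mathcal B$ of $m$ sets each, divide their ground set into $s$ nearly equal blocks. Our new universe consists of the pairs $(j,Z)$ with $Z$ a subset of the $j$th block, so it has size $\ell=O(m^{c/s})$. For $A\in\mathcal A$, let $x(A)$ consist of the pairs with $Z\cap A=\emptyset$. For $B\in\mathcal B$, let $y(B)$ consist of the $s$ pairs in which $Z$ is the part of $B$ in block $j$. Then
$$A\cap B=\emptyset\iff y(B)\subseteq x(A).$$
The lookup instances have dimension $r=2d-1=O(m^{\gamma c/\sqrt s})$, so $r^C=O(m^\eta)$. Their entries are bounded integers.

Split the sets $x(A)$ into $O(m/g)$ groups of size at most $g=\lceil m^{1/(2C)}\rceil$. For each group $X$, preprocess $L(X,\emptyset)$, which has at most $g+r=O(g)$ elements. The total time for this is $O(m^{3/2+\eta})$.

By (2), the instance $L(X,y(B))$ differs from $L(X,\emptyset)$ only in the pins with $T\subseteq y(B)$. It is therefore a $k$-perturbation. Query it for every group $X$ and every $B\in\mathcal B$. By (3), a disjoint pair exists iff one of these instances is feasible. The queries take time
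$$O\big(m\cdot(m/g)\cdot g^{1-\epsilon}m^\eta\big)=O(m^{2-3\eta}).$$

Taking majority answers over $O(\log m)$ independent copies makes all answers correct with high probability. Since $\eta\le1/8$, the total time is $O(m^{2-\eta})$, contrary to the conjecture. A dynamic algorithm can carry out and undo each query with at most $4k$ updates, so the same calculation applies to it. □

## 6 Step A: Pointer Chasing from Table Lookups

To follow a pointer, we need a lookup whose pins are selected by earlier lookups. Neither player knows which pins these are. We therefore offer both versions of each pin, and make each version usable only when another instance is feasible.

**6.1 Substituting an Instance for an Element** A *port* of an instance $G$ is a pair of vectors $(\alpha,\beta)$ which, when added to $G$ as a new element, lies in some common base. The instance $G$ itself need not be feasible. Since $\phi_y(v_\emptyset)=1$, Lemma 9 shows that $(v_\emptyset,v_\emptyset)$ is a port of every lookup instance, whatever its table and address.

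Let $I$ be an instance on spaces $V_1,V_2$, consisting of a multiset $I_0$ and further elements $e_j=(a_j,b_j)$ for $j\in J$. For each $j$, let $G_j$ be an instance on spaces $W_{1,j},W_{2,j}$ with a port $(\alpha_j,\beta_j)$. *Substituting* $G_j$ for $e_j$, for all $j\in J$, produces an instance $\hat I$ on the spaces
$$V_i\oplus\bigoplus_{j\in J}\big(W_{i,j}\oplus\langle\tau_j\rangle\big),\qquad i=1,2,$$
where each $\tau_j$ is a new basis vector. Its elements are those of $I_0$, those of every $G_j$, and four *connectors* for each $j$:
$$(\alpha_j,\tau_j),\qquad(\tau_j,\beta_j),\qquad(a_j,\tau_j),\qquad(\tau_j,b_j).$$
We compare $\hat I$ with the following instance on $V_1,V_2$:
$$I^*=I_0\cup\{e_j:G_j\text{ is feasible}\}.$$

**Lemma 10.** *A subset of $I_0$ has the form $B\cap I_0$ for a common base $B$ of $\hat I$ iff it has this form for a common base of $I^*$. Consequently $\hat I$ is feasible iff $I^*$ is, and every port of $I^*$ is a port of $\hat I$.*

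The proof is in Appendix B.

**6.2 The Nested Instance** Identify $[m]$ with $\mathcal Y$, so that each pointer $y_j$ is an $s$-set.

**Lemma 11.** *For each $j\ge1$ and $P\subseteq\mathcal Y$ there is an instance $G_j(P)$ with a port, such that:*

- *$G_j(P)$ is feasible iff $y_j\in P$.*
- *Its spaces and its port do not depend on $g_A$ or $g_B$. Its elements form two lists, one determined by $g_A$ and the other by $g_B$.*
- *It has dimension less than $(4d)^j$ and at most $(m+4)(4d)^j$ elements.*

Proof. Let $G_1(P)=L(g_1^{-1}(P),y_0)$, with port $(v_\emptyset,v_\emptyset)$. The first property follows from (3), and the second holds because $y_0$ is fixed.

Now let $j\ge2$, and put $X=g_j^{-1}(P)$. In the spaces of a lookup instance, let $I_0=\{(a_x,b_x):x\in X\}$. Add the two pins (2) for every non-empty $T\in\mathcal T$ and for *both* values $\theta\in\{0,1\}$. For each of these $4(d-1)$ elements, substitute a separate copy of
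$$G_{j-1}(P_{T,\theta}),\qquad\text{where }P_{T,\theta}=\{y\in\mathcal Y:[T\subseteq y]=\theta\}.$$
Call the result $G_j(P)$.

By induction, a copy is feasible iff $\theta=[T\subseteq y_{j-1}]$. Hence $I^*$ is exactly $L(X,y_{j-1})$. By Lemma 10 and (3), the instance $G_j(P)$ is feasible iff $y_{j-1}\in X$, that is, iff $y_j\in P$. Lemma 10 also shows that $(v_\emptyset,v_\emptyset)$, in the outermost coordinates, is a port.

The sets $P_{T,\theta}$ and the ports of the copies are independent of $g_A$ and $g_B$. So are the spaces and the connectors. The new table depends only on $g_j$, so we put it in the list of the player who holds $g_j$. All fixed elements go in Alice's list. This gives the second property.

Let $r_j$ be the dimension, and let $n_j$ be the largest possible number of elements. We have $r_1+1=2d$ and $n_1\le m+2d-2$. For $j\ge2$,
$$r_j+1=2d+4(d-1)(r_{j-1}+1),\qquad n_j+4\le(m+4)+4(d-1)(n_{j-1}+4).$$
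Induction gives $r_j+1\le(4d)^j$ and $n_j+4\le(m+4)(r_j+1)$. □

**6.3 From Passes to Rounds** Suppose that an algorithm decides feasibility in $p$ passes with $S\ge1$ bits. Put $\kappa=2p+1$, and let $P$ be the set of odd-numbered members of $\mathcal Y$.

The players run the algorithm on $G_\kappa(P)$, with Alice's list first. Each sends the memory contents to the other on reaching the end of a list. At the end of the last pass, Bob sends the answer instead. This protocol finds the parity of $y_\kappa$ in $2p=\kappa-1$ rounds with at most $2pS$ bits. Fact 6 gives
$$S=\Omega(m/p^2).\tag{4}$$
By (1), Lemma 11 and $\kappa\le3p$, the instance has dimension at most
$$\rho(s)=2^{3pC_0\sqrt s\,\log s},\tag{5}$$
and it has at most $(m+4)\rho(s)$ elements. Both parts of Theorem 1 follow by choosing $s$, which we do in Appendix C.

## A Proof of Lemma 7

Proof. For each $i$ with $p_i>0$, let $q_i$ be the least power of $p_i$ exceeding $\sqrt s$, so that $q_i\le\gamma\sqrt s$. Set
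$$f_i(z)=\binom{z+q_i-1}{q_i-1}.$$
All base-$p_i$ digits of $q_i-1$ equal $p_i-1$. By Lucas' theorem, for an integer $z\ge0$ the value $f_i(z)$ is non-zero modulo $p_i$ iff $z+q_i-1\equiv-1\pmod{q_i}$, that is, iff $q_i$ divides $z$.

If both characteristics are positive, then both values are non-zero iff $q_1q_2$ divides $z$. Since $q_1q_2>s$, this means $z=0$.

Otherwise we may assume by symmetry that $p_2=0$. Take
$$f_2(z)=\prod_{1\le j\le s/q_1}(z-jq_1).$$
This polynomial has degree less than $\sqrt s$ and is non-zero at $0$. It vanishes at every positive multiple of $q_1$ up to $s$. □

## B Proof of Lemma 10

Proof. Each component of each element of $\hat I$ lies in a single direct summand. So a set of elements is a common base iff, in both spaces, it supplies a basis of every summand.

Let $B$ be a common base of $\hat I$, and fix $j$. The summand $\langle\tau_j\rangle$ of the second space shows that $B$ contains exactly one of $(\alpha_j,\tau_j)$ and $(a_j,\tau_j)$. Similarly, $B$ contains exactly one of $(\tau_j,\beta_j)$ and $(\tau_j,b_j)$. Counting vectors in $W_{1,j}$ and $W_{2,j}$ gives
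$$|B\cap G_j|+[(\alpha_j,\tau_j)\in B]=\dim W_{1,j}=\dim W_{2,j}=|B\cap G_j|+[(\tau_j,\beta_j)\in B].$$
There are therefore two cases.

Case 1: $B$ contains $(\alpha_j,\tau_j)$ and $(\tau_j,\beta_j)$. Then the connectors of index $j$ contribute nothing to $V_1$ or $V_2$.

Case 2: $B$ contains $(a_j,\tau_j)$ and $(\tau_j,b_j)$. Then $B\cap G_j$ is a common base of $G_j$, so $e_j\in I^*$. The connectors contribute $a_j$ to $V_1$ and $b_j$ to $V_2$.

It follows that $B\cap I_0$, together with the elements $e_j$ in Case 2, is a common base of $I^*$.

Conversely, let $B^*$ be a common base of $I^*$, and start from $B^*\cap I_0$. For each $j$ with $e_j\in B^*$, add a common base of $G_j$ and the connectors $(a_j,\tau_j)$ and $(\tau_j,b_j)$. For every other $j$, add the connectors $(\alpha_j,\tau_j)$ and $(\tau_j,\beta_j)$, together with elements of $G_j$ that complete its port to a common base. Every summand receives a basis, so the result is a common base of $\hat I$.

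This proves the first statement, and the statement on feasibility follows. For the statement on ports, add the port to $I_0$ as a new element and apply the first statement to the enlarged instances. □

## C Proof of Theorem 1

Proof. (a) Choose
$$s=\left\lfloor\Big(\frac{\log r}{6C_0\,p\log\log r}\Big)^2\right\rfloor.$$
Since $p\le\sqrt{\log r}$, for large $r$ we have $\frac12\log\log r\le\log s\le2\log\log r$. The upper bound and (5) give $\rho(s)\le r$, so Alice can pad the instance to dimension $r$. The lower bound and (1) give
$$\log m\ge s\log s=\Omega\Big(\frac{\log^2r}{p^2\log\log r}\Big).$$
This quantity is $\Omega(\log r/\log\log r)$, whereas $\log(p^2)\le\log\log r$. So (4) gives the claimed bound.

(b) Let $s_0=\lceil2\log n/\log\log n\rceil$ and $R=\rho(s_0)$. Then
$$\log R=O\big(p\sqrt{\log n\,\log\log n}\big)=o(\log n).$$
Let $s$ be the largest integer with $\big(\binom{s^2}{s}+4\big)R\le n$. It tends to infinity with $n$. Since $s^s\le n$, we have $s\le s_0$ for large $n$. The instance therefore has dimension at most $R$ and at most $n$ elements. By the maximality of $s$,
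$$n/R<\binom{(s+1)^2}{s+1}+4\le(3s+3)^{s+1}+4=s^{(1+o(1))s}.$$
Hence $m\ge s^s\ge n^{1-o(1)}$, and (4) gives $S\ge n^{1-o(1)}$. □

## D Proof of Theorem 4

Proof. *Upper bound.* The algorithm keeps a multiset $E$ of elements. Call $e\in E$ *isolated* if there are functionals $\phi$ on $V_1$ and $\psi$ on $V_2$ such that $e$ is the only element $(a,b)$ of $E$ with $\phi(a)\ne0$ and $\psi(b)\ne0$. After adding each new element, the algorithm deletes non-isolated elements one at a time until none remains. At the end it tests $E$ for feasibility. All tests can be made by exhaustive search.

We claim that a deletion never changes the answer. Let $Y$ be the rest of the stream, and let $B$ be a common base of $E\cup Y$ containing the deleted element $e$. Choose $\phi$ and $\psi$ that vanish on $B\setminus\{e\}$ but not on $e$. Since $e$ is not isolated, both are non-zero on some other $e'\in E$. Replacing $e$ by $e'$ in $B$ gives a common base that avoids $e$.

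Now suppose that $E=\{(a_j,b_j):j\in[m]\}$ and that element $i$ is isolated by $\phi_i,\psi_i$ for every $i$. Scale these functionals so that $\phi_i(a_i)=1$ and $\psi_i(b_i)=1$. The matrices
$$\big(1-\phi_i(a_j)\big)_{i,j}\qquad\text{and}\qquad\big(1-\psi_i(b_j)\big)_{i,j}$$
have rank at most $r+1$ over $\mathbb F_1$ and $\mathbb F_2$ respectively. Both have zero diagonal, and in each off-diagonal position at least one of them has the entry $1$. Factor both through dimension $r+1$, and combine the factors by the Chinese remainder theorem. The result is a matching vector family, so $m\le\mathrm{MV}(r+1)$. Each stored element takes $O(r)$ bits.

*Lower bound.* Take a matching vector family $(u_i,w_i)$ of size $m=\mathrm{MV}(k)$ in dimension $k$. For $\nu=1,2$, define a matrix over $\mathbb F_\nu$ by
$$M^{(\nu)}_{ij}=1-\langle u_i,w_j\rangle^{p_\nu-1}.$$
Both matrices have rank at most $d=k^{\gamma-1}+1$, and both have unit diagonal. By Fermat's little theorem, in each off-diagonal position at least one of them is zero. Factor them as $M^{(1)}_{ij}=\phi_i(a_j)$ and $M^{(2)}_{ij}=\psi_i(b_j)$ in spaces of dimension $d$.

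Alice, holding $X\subseteq[m]$, streams the elements $(a_j,b_j)$ with $j\in X$. Bob, holding $i\in[m]$, appends the pins for $\ker\phi_i$ and $\ker\psi_i$, and pads from dimension $2d-1\le r$ to dimension $r$. By Lemma 9, the instance is feasible iff $i\in X$. The index bound shows that $\Omega(m)$ bits are needed. □
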